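# Graph-based Semi-supervised Learning with Label-dependent Kernel Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—Johnson and Zhang bounded the transductive error of learning on a graph by the trace of a kernel that is fixed before any label is seen. Under their assumption on the loss, we obtain a bound for an arbitrary family of kernels, and more generally for an arbitrary regularizer. The trace becomes a Gaussian average over the whole graph, with a constant that cannot be lowered. In particular, one polynomial-time learner attains their bound for all regularization parameters and all decreasing spectra at once, up to an additive term of order $n^{-1/2}$. For unrestricted spectra, the square root of a logarithm is a necessary and sufficient extra factor.**

***Index Terms*—Gaussian width, Kernel design, Oracle inequality, Transductive learning**

## I. Introduction

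Suppose that $n$ randomly chosen nodes of a graph with $m$ nodes are labeled, and the others are to be predicted. For a convex Lipschitz loss, Johnson and Zhang [8, Theorem 5.1] bounded the expected test error in terms of the trace of the kernel matrix. They designed kernels by minimizing this bound over the spectrum. The minimizer depends on the unknown labels, however, and the bound is valid only for a kernel chosen in advance. They left open the problem of finding a tight bound that allows the eigenvalue decay to be optimized.

We address this problem for every family $\mathcal K$ of kernels. Theorem 4.1 gives a learner that competes with the best member of $\mathcal K$, with
$$\tfrac12\operatorname{tr}(K)\quad\text{replaced by}\quad \tfrac{\pi}{8}\,\mathbf E\sup_{K\in\mathcal K}g^TKg,\qquad g\sim N(0,I_m).$$
Since $\pi/8<1/2$, this contains the guarantee of [8], although the learner is different. The kernels need not commute, their diagonals and eigenvectors are unrestricted, and there may be only one test node.

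Earlier bounds for kernel learning [2], [5], [10] and for transduction [6] rest on Rademacher averages. In particular, Bousquet and Herrmann [2] let the spectrum vary at the cost of a logarithmic factor. A Rademacher average over the labeled nodes can be far larger than the Gaussian average above when eigenvectors concentrate on few nodes. More recent transductive bounds [13], [18], [20] treat a fixed kernel. Those in [18], [20] give fast rates under boundedness and variance conditions that we do not assume. Learning a decreasing spectrum was proposed in [22], and unknown spectral transforms were studied for least squares in [21].

The closest general result is that of Bartl and Mendelson [1]. For independent samples, they estimate all means in a fixed class at the Gaussian-width rate, with high probability. Their constants are unspecified and depend on an $L_4$–$L_2$ norm equivalence. Our bound holds in expectation. It needs no norm equivalence, allows any regularizer and any split of the nodes, and has the optimal constant.

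Section II recalls the setting. Section III describes a learner whose regularizer depends on the sampled nodes. Section IV constructs such regularizers and proves the main bound. Section V applies it to spectral design, and Section VI gives lower bounds. An auxiliary Gaussian inequality is proved in the Appendix.

## II. Transductive Learning on Graphs

The nodes $1,\dots,m$ carry arbitrary fixed labels $Y_1,\dots,Y_m$. A learner sees the labels on a uniformly random set $Z$ of $n<m$ nodes and predicts $\hat f_j(Z)$ at each other node. Write
$$\operatorname{err}(Y)=\mathbf E_Z\frac1{m-n}\sum_{j\notin Z}L(\hat f_j(Z),Y_j),\qquad L_m(f)=\frac1m\sum_{j=1}^mL(f_j,Y_j).$$
For a randomized learner, $\operatorname{err}$ also averages over its randomness. Throughout, $L(p,y)$ is convex and $\gamma$-Lipschitz in $p$, and $L'$ is a fixed choice of subgradient.

A kernel is a positive semi-definite $m\times m$ matrix $K$. If $K$ is singular, $f^TK^{-1}f$ is defined by the pseudo-inverse on the range of $K$ and is $+\infty$ elsewhere. For regularized empirical loss minimization with given $K$ and $\lambda>0$, the bound of [8] is
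$$\operatorname{err}(Y)\le\inf_{f\in R^m}\left[L_m(f)+\lambda f^TK^{-1}f+\frac{\gamma^2\operatorname{tr}(K)}{2\lambda nm}\right].\tag{1}$$
At the best $\lambda$, the last two terms sum to $\gamma\sqrt{2R(f,K)/n}$, where $R(f,K)=\operatorname{tr}(K/m)f^TK^{-1}f$. (Corollary 5.1 of [8] prints half of this value. That version fails for $K=I$, $m=n+1\ge3$, labels $\pm1$ and the absolute loss.)

We use the notation
$$k=n+1,\qquad b=\frac\gamma k,\qquad \sigma=\gamma\sqrt{\frac{\pi}{2mk}}.$$
The letter $S$ denotes a set of $k$ nodes, and $\mathbf E_S$ is the uniform average over such sets. Vectors in $R^S$ are extended by zero to $R^m$, and $f_S$ is the restriction of $f$ to $S$. The vector $\varepsilon$ consists of independent uniform signs, and $\|\cdot\|$ is the Euclidean norm.

## III. Sample-dependent Regularization

To predict at $j$, the learner may use a regularizer that depends on the unordered set $S=Z\cup\{j\}$. We specify it through a convex function $\Psi_S$ on the cube $[-b,b]^S$, and put
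$$\Psi_S^*(f)=\sup_{z\in[-b,b]^S}\,[z^Tf_S-\Psi_S(z)].$$

The method in Figure 1 is the minimax forecaster of transductive online learning [3], [16], with a penalty as in [7]. Priors that depend on $S$ are used in the same way in [15]. We include its short analysis.

> **Input:** labels on $Z$, a test node $j$, and $\Psi_S$ for $S=Z\cup\{j\}$.
>
> For each ordering of $S$, number its nodes $1,\dots,k$ and define
> $$\psi_t(z_1,\dots,z_t)=\mathbf E\,\Psi_S(z_1,\dots,z_t,b\varepsilon_{t+1},\dots,b\varepsilon_k).$$
> For $t=1,2,\dots$, compute
> $$p_t=\frac{\psi_t(z_1,\dots,z_{t-1},b)-\psi_t(z_1,\dots,z_{t-1},-b)}{2b}.$$
> If node $t$ is $j$, record $p_t$ and end this run. Otherwise set $z_t=-L'(p_t,Y_t)/k$.
>
> **Output:** the average $\hat f_j(Z)$ of the recorded values.

Fig. 1. Prediction with a sample-dependent regularizer

**Lemma 3.1:** Suppose that each $\Psi_S$ is finite and convex, and $\mathbf E\Psi_S(b\varepsilon)\le0$. Then the learner in Figure 1 satisfies, for all $Y$ and $f$,
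$$\operatorname{err}(Y)\le L_m(f)+\mathbf E_S\Psi_S^*(f).$$

*Proof:* Fix $S$ and an ordering, and run the recursion through all $k$ nodes. Since $|z_t|\le b$, convexity in $z_t$ gives
$$\psi_t(z_1,\dots,z_t)\le\psi_{t-1}(z_1,\dots,z_{t-1})+z_tp_t.$$
Summing and using $\psi_0\le0$, we get $\Psi_S(z)\le z^Tp$. By convexity of the loss,
$$\frac1k\sum_{t=1}^k[L(p_t,Y_t)-L(f_t,Y_t)]\le z^T(f_S-p)\le\Psi_S^*(f).\tag{2}$$
Average over the orderings. By Jensen's inequality,
$$\frac1k\sum_{j\in S}\big[L(\hat f_j(S\setminus\{j\}),Y_j)-L(f_j,Y_j)\big]\le\Psi_S^*(f).$$
Now average over $S$. For uniform $j\in S$, the pair $(S\setminus\{j\},j)$ is a uniform training set together with a uniform test node. ■

For a penalty $\Omega$, let $\Omega^*(z)=\sup_f[z^Tf-\Omega(f)]$. The customary choice $\Psi_S(z)=\Omega^*(z)-\mathbf E\Omega^*(b\varepsilon_S)$ gives the Rademacher bound
$$\operatorname{err}(Y)\le\inf_f[L_m(f)+\Omega(f)]+\mathbf E_S\mathbf E\,\Omega^*(b\varepsilon_S).\tag{3}$$
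For a single kernel, this known argument already improves the factor $1/2$ in (1) to $1/4$. For families it can be poor. Let $e_1,\dots,e_m$ be the coordinate vectors, and take $\Omega(f)=\lambda\min_Kf^TK^{-1}f$ over the kernels $me_ie_i^T$. The last term of (3) is then $\gamma^2m/(4\lambda k^2)$, which grows linearly with the size of the graph. The next section replaces it by $O(\gamma^2\log(m)/(\lambda k))$.

## IV. Generalization Analysis for Kernel Families

**Theorem 4.1:** Let $\Omega:R^m\to R\cup\{+\infty\}$ be any function that is not identically $+\infty$, and let
$$\Gamma(\Omega)=\mathbf E\sup_{f\in R^m}\,[\sigma g^Tf-\Omega(f)],\qquad g\sim N(0,I_m).$$
There is a deterministic learner such that, for all labels $Y$,
$$\operatorname{err}(Y)\le\inf_{f\in R^m}[L_m(f)+\Omega(f)]+\Gamma(\Omega).$$

For example, let $\Omega$ be zero on a nonempty set $F$ and infinite elsewhere. Then
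$$\operatorname{err}(Y)-\inf_{f\in F}L_m(f)\le\sqrt{\frac\pi2}\,\frac{\gamma\,w(F)}{\sqrt{m(n+1)}},\qquad w(F)=\mathbf E\sup_{f\in F}g^Tf.\tag{4}$$

The proof distributes the penalty of each $f$ unevenly among the sets $S$. A function may be penalized heavily on the samples that it could overfit, provided its average penalty is $\Omega(f)+\Gamma(\Omega)$.

To show that this can be done, we use Fernique's functional in its dual form. For $X\sim N(0,\Sigma)$ in $R^N$ and a probability vector $\omega$, let
$$W(\omega,\Sigma)=\inf_{u\in R^N}\Big[\omega^Tu+\mathbf E\max_a(X_a-u_a)\Big].$$

**Lemma 4.1:** For each $\omega$, the function $W(\omega,\cdot)$ is concave on the positive semi-definite matrices.

We use this lemma as a tool and claim no priority for it. Chen, Ho and Issa [4, Proposition 5.5] prove concavity in the covariance for transitive systems, and Liu's lifting [11] represents $W$ as a limit of such systems. The Appendix gives a direct proof. The duality step below resembles the one used by van Handel [19].

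**Lemma 4.2:** Let $\mathcal U(\Sigma)=\{u\in R^N:\mathbf E\max_a(X_a-u_a)\le0\}$. If $\Sigma=\mathbf E_S\Sigma_S$ with each $\Sigma_S$ positive semi-definite, then every $u\in\mathcal U(\Sigma)$ can be written as $u=\mathbf E_Su_S$ with $u_S\in\mathcal U(\Sigma_S)$.

*Proof:* Each $\mathcal U(\Sigma_S)$ is nonempty, closed, convex, and stable under increasing a coordinate. It lies in the nonnegative orthant because the Gaussian vector is centered. The set $\mathcal C$ of all averages $\mathbf E_Su_S$ has the same properties. In particular, it is closed because a bounded sum of nonnegative vectors has bounded terms.

Adding $\mathbf E\max_a(X_a-u_a)$ to every coordinate moves any $u$ into $\mathcal U(\Sigma)$. It follows that $W(\omega,\Sigma)=\inf_{u\in\mathcal U(\Sigma)}\omega^Tu$.

Suppose $u\in\mathcal U(\Sigma)\setminus\mathcal C$. Separation gives $\omega\ne0$ with $\omega^Tu<\inf_{v\in\mathcal C}\omega^Tv$. Stability under increasing coordinates forces $\omega\ge0$, so we may take $\omega$ to be a probability vector. Then
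$$W(\omega,\Sigma)\le\omega^Tu<\mathbf E_SW(\omega,\Sigma_S),$$
contrary to Lemma 4.1. ■

*Proof of Theorem 4.1:* We may assume $\Gamma=\Gamma(\Omega)<\infty$. Let $\mathcal D=\{f:\Omega(f)<\infty\}$, and note that $\Omega+\Gamma\ge0$ on $\mathcal D$. For a nonempty finite set $F\subset\mathcal D$, consider the Gaussian vectors indexed by $F$,
$$X_f=\sigma g^Tf,\qquad X_f^S=b\sqrt{\pi/2}\;g_S^Tf_S.$$
Each node belongs to $S$ with probability $k/m$, and $(\pi/2)b^2k/m=\sigma^2$. Their covariances therefore satisfy $\Sigma=\mathbf E_S\Sigma_S$.

By the definition of $\Gamma$, the vector $(\Omega(f)+\Gamma)_{f\in F}$ belongs to $\mathcal U(\Sigma)$. Lemma 4.2 gives $u_S\in\mathcal U(\Sigma_S)$ with
$$u_S(f)\ge0,\qquad\mathbf E_Su_S(f)=\Omega(f)+\Gamma.\tag{5}$$
Write $g_i=\varepsilon_i|g_i|$, and recall that $\mathbf E|g_i|=\sqrt{2/\pi}$. Jensen's inequality in the variables $|g_i|$ yields
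$$\mathbf E\max_{f\in F}\,[b\varepsilon_S^Tf_S-u_S(f)]\le0\quad\text{for every }S.\tag{6}$$

We next pass from $F$ to $\mathcal D$. The arrays $(u_S(f))$ that satisfy (5) for all $f\in\mathcal D$ form a product of simplices, which is compact. For each finite $F$, condition (6) defines a nonempty closed subset, and these subsets decrease as $F$ grows. Hence they have a common point. Since $\varepsilon_S$ takes finitely many values, this point satisfies (6) with the supremum over all of $\mathcal D$.

Set $\Psi_S(z)=\sup_{f\in\mathcal D}[z^Tf_S-u_S(f)]$. This function is convex and satisfies $\mathbf E\Psi_S(b\varepsilon)\le0$. It is finite at the vertices of the cube, and hence on the cube. Also $\Psi_S^*(f)\le u_S(f)$ for $f\in\mathcal D$. Lemma 3.1 and (5) complete the proof. ■

In the next statement, $\lambda$ is absorbed into the kernel by replacing $K$ with $K/\lambda$.

**Corollary 4.1:** Let $\mathcal K$ be any nonempty family of kernels, $c:\mathcal K\to[0,\infty)$ any function, and $\rho\ge0$. Put $K_\rho=K(I+\rho K)^{-1}$ and
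$$\Delta=\mathbf E\sup_{K\in\mathcal K}[g^TK_\rho g-c(K)].$$
There is a learner such that, for all $Y$, all $K\in\mathcal K$ and all $f$,
$$\operatorname{err}(Y)\le L_m(f)+f^TK^{-1}f+\rho\|f\|^2+\frac{\pi\gamma^2}{8mk}\big(c(K)+\Delta\big).$$

*Proof:* Take $\Omega(f)=\inf_K[f^TK^{-1}f+\sigma^2c(K)/4]+\rho\|f\|^2$. Since
$$\sup_f\,[z^Tf-f^TK^{-1}f-\rho\|f\|^2]=z^TK_\rho z/4,$$
we have $\Gamma(\Omega)=\sigma^2\Delta/4$. Apply Theorem 4.1. ■

The choice $c=0$, $\rho=0$ gives the bound announced in the Introduction.

## V. Spectral Kernel Design

### A. Decreasing spectra

Let $v_1,\dots,v_m$ be an ordered orthonormal basis. Call $K=\sum_l\mu_lv_lv_l^T$ *decreasing* in this basis if $\mu_1\ge\dots\ge\mu_m\ge0$. Apart from the oracle kernel, every design tested in [8] is decreasing in the eigenbasis of the initial kernel. This covers hard cut-off, truncation, powers and the inverse transform, with any cut-off dimension. We allow $Q$ bases, which may come from different graphs on the same nodes.

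**Theorem 5.1:** Given $Q$ ordered orthonormal bases, there is a learner with the following property. For all $Y$, all $\lambda>0$, all $K$ decreasing in one of the bases, and all $f$,
$$\operatorname{err}(Y)\le L_m(f)+\lambda f^TK^{-1}f+\frac{\gamma^2\operatorname{tr}(K)}{2\lambda mk}+1.6\,\gamma\Big(1+\frac{\|f\|^2}m\Big)\sqrt{\frac{\log(eQ)}k}.\tag{7}$$

*Proof:* The family is invariant under scaling, so it suffices to treat $\lambda=1$. We use Corollary 4.1 with $c(K)=(4/\pi)\operatorname{tr}(K)$ and $\rho>0$.

Let $P_d=\sum_{l\le d}v_lv_l^T$, with $P_0=0$. If $K$ is decreasing, then $\rho K_\rho$ is decreasing with eigenvalues in $[0,1]$. Thus
$$\rho K_\rho=\sum_{d=0}^m\beta_dP_d\quad\text{for a probability vector }\beta.\tag{8}$$
Since $\operatorname{tr}(K_\rho)\le\operatorname{tr}(K)$, it follows that $\Delta\le\mathbf EM/\rho$, where
$$M=\max_{\text{bases}}\ \max_{0\le d\le m}\ \sum_{l\le d}\big[(v_l^Tg)^2-4/\pi\big].$$

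Within one basis the summands are independent, and
$$\mathbf E\exp\big([(v_l^Tg)^2-4/\pi]/6\big)=\sqrt{3/2}\;e^{-2/(3\pi)}<1.$$
The maximal inequality for nonnegative supermartingales and a union bound give $P(M>x)\le Qe^{-x/6}$. Hence $\mathbf EM\le6\log(eQ)$.

Choose $\rho=(1.6\gamma/m)\sqrt{\log(eQ)/k}$. The term containing $\Delta$ is then at most $(3\pi/6.4)\gamma\sqrt{\log(eQ)/k}$, and $3\pi/6.4<1.6$. ■

For one graph and targets in $[-1,1]^m$, minimizing over $\lambda$ gives
$$\operatorname{err}(Y)\le\inf_{f\in[-1,1]^m}\ \inf_{K\text{ decreasing}}\left[L_m(f)+\gamma\,\frac{\sqrt{2R(f,K)}+3.2}{\sqrt{n+1}}\right].$$
So the cost of knowing neither $\lambda$ nor the decay profile does not depend on $m$, on the eigenvectors, or on $R(f,K)$. A similar phenomenon is classical for ordered smoothers in Gaussian least squares regression [9].

### B. Arbitrary spectra

Write $f=\sum_l\alpha_lv_l$. Minimizing (1) over all spectra gives the complexity term $\gamma\sqrt{2/(mn)}\sum_l|\alpha_l|$, which corresponds to the oracle kernel of [8]. Without the oracle, we have the following bound.

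**Theorem 5.2:** For any ordered orthonormal basis, there is a learner such that, for all $Y$ and $f$,
$$\operatorname{err}(Y)\le L_m(f)+\gamma\sqrt{\frac{2\pi}{mk}}\sum_{l=1}^m|\alpha_l|\sqrt{\log(l+1)}+\frac\gamma{\sqrt k}\Big(1+\frac{\|f\|^2}m\Big).$$

*Proof:* Apply Corollary 4.1 to all kernels $\sum_l\mu_lv_lv_l^T$, with $c(K)=4\sum_l\mu_l\log(l+1)$ and $\rho=\gamma/(m\sqrt k)$. The $l$-th eigenvalue of $K_\rho$ is at most $\min(\mu_l,1/\rho)$. Using $P(g_1^2>x)\le e^{-x/2}$, we obtain
$$\rho\Delta\le\sum_l\mathbf E\big(g_1^2-4\log(l+1)\big)_+\le\sum_{l\ge1}\frac2{(l+1)^2}<1.3.$$
The term containing $\Delta$ is therefore less than $\gamma/\sqrt k$. Finally,
$$\inf_{\mu_l>0}\big[\alpha_l^2/\mu_l+\sigma^2\mu_l\log(l+1)\big]=2\sigma|\alpha_l|\sqrt{\log(l+1)}.\quad■$$

### C. Computation

The regularizers in Theorem 4.1 come from an existence argument. For decreasing spectra we can write down a substitute.

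**Proposition 5.1:** For $Q=1$, bound (7) holds with $1.6$ replaced by a universal constant, for a randomized learner that uses a number of arithmetic operations and subgradient evaluations polynomial in $m$.

*Proof:* Take $\rho=\gamma/(m\sqrt k)$, and define
$$\nu_S(d)=\Big(\sum_{i,j\in S,\ i\ne j}(P_d)_{ij}^2\Big)^{1/2},\qquad\tau_S(d)=\sum_{i\in S}(P_d)_{ii}+\sqrt d\,\nu_S(d).$$
Two distinct nodes both lie in $S$ with probability at most $(k/m)^2$, and $\sum_{i,j}(P_d)_{ij}^2=d$. Therefore
$$\mathbf E_S\nu_S(d)\le k\sqrt d/m,\qquad \mathbf E_S\tau_S(d)\le2kd/m.$$
Let
$$\Psi_S(z)=\frac1{4\rho}\max_{0\le d\le m}\big[z^TP_dz-b^2\tau_S(d)\big]-c_S,$$
where the constant $c_S$ makes $\mathbf E\Psi_S(b\varepsilon)=0$. For decreasing $K$, bound the maximum from below by the average with weights (8). This gives
$$\mathbf E_S\Psi_S^*(f)\le f^TK^{-1}f+\rho\|f\|^2+\frac{\gamma^2\operatorname{tr}(K)}{2mk}+\mathbf E_Sc_S.$$

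To bound $c_S$, put $\chi_d=\sum_{i,j\in S,\,i\ne j}(P_d)_{ij}\varepsilon_i\varepsilon_j$. Then $\mathbf E\chi_d^2=2\nu_S(d)^2$. Bonami's inequality for polynomials of degree two in independent signs states that $\mathbf E\chi_d^6\le5^6(\mathbf E\chi_d^2)^3$ [14, Chapter 9]. Since $(x-t)_+\le x^6/t^5$ for $t>0$,
$$c_S\le\frac{b^2}{4\rho}\sum_{d=1}^m\mathbf E\big(\chi_d-\sqrt d\,\nu_S(d)\big)_+\le\frac{2\cdot5^6\,b^2}{\rho}\sum_{d=1}^m\nu_S(d)\,d^{-5/2}.$$
As $\sum_dd^{-2}$ converges, $\mathbf E_Sc_S=O(\gamma/\sqrt k)$. Lemma 3.1 now gives the bound for the exact learner of Figure 1.

To implement it, use one uniformly random ordering. This preserves the bound in expectation, because (2) holds for every ordering. Each $p_t$ is the expectation of a difference quotient in which $c_S$ cancels. This quotient is computable in polynomial time, and its absolute value is at most $b\sqrt k/(2\rho)=m/2$. An average $\tilde p_t$ of $m^2k$ fresh samples thus satisfies $\mathbf E|\tilde p_t-p_t|\le1/(2\sqrt k)$.

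Predict $\tilde p_t$ and set $z_t=-L'(\tilde p_t,Y_t)/k$. The inequality $\Psi_S(z)\le z^Tp$ remains valid. The last bound in (2) therefore increases by $z^T(p-\tilde p)$, whose expectation is at most $\gamma/(2\sqrt k)$. ■

## VI. Lower Bounds

In this section $L(p,y)=\gamma|p-y|$, and learners may be randomized. Like the trace bound, (4) is unchanged by a rotation of $R^m$. We first show that its constant is optimal. We also show that, when a fixed fraction of the nodes is labeled, no rotation-invariant bound has a smaller order for any compact class.

**Theorem 6.1:** The following claims hold.

- If $m=n+1$ and $F=[-1,1]^m$, every learner has labels on which the left side of (4) is at least the right side.
- For every $m>n$ and every nonempty compact $F$, there is an orthogonal matrix $O$ such that every learner has labels with
$$\operatorname{err}(Y)-\min_{f\in OF}L_m(f)\ge\sqrt{\frac{2k}{\pi m}}\;\sigma w(F).$$

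*Proof:* Let $Y=B\varepsilon$, where $B$ bounds all coordinates of all members of the class. Test labels are independent of training labels, so $\mathbf E\operatorname{err}(Y)\ge\gamma B$. Also $L_m(f)=\gamma(B-\varepsilon^Tf/m)$. The expected excess is thus at least $(\gamma/m)\mathbf E\max_f\varepsilon^Tf$.

For the cube this equals $\gamma$. Since $w(F)=m\sqrt{2/\pi}$, the right side of (4) also equals $\gamma$ when $m=k$.

For the second claim, take $B=\max_{f\in F}\|f\|$ and a Haar-distributed $O$. Then $O^T\varepsilon$ is uniform on the sphere of radius $\sqrt m$, so
$$\mathbf E\max_{f\in OF}\varepsilon^Tf=\frac{\sqrt m}{\mathbf E\|g\|}\,w(F)\ge w(F).$$
Some $O$ therefore gives expected excess at least $\gamma w(F)/m$, which is the stated value. ■

The next result covers graphs with arbitrarily many unlabeled nodes.

**Theorem 6.2:** Let $d\to\infty$ with $\log d=o(n)$, and let $m\ge\max(d,2n)$ be a power of two. Let $\phi_1,\dots,\phi_d\in\{\pm1\}^m$ be distinct columns of a Hadamard matrix. Every learner has labels $Y\in\{\pm1\}^m$ with
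$$\operatorname{err}(Y)-\min_{l\le d}L_m(\phi_l)\ge(1-o(1))\,\gamma\sqrt{\frac{2\log d}n}.$$

*Proof:* Fix $q\in(1,2)$ and set $\theta=q^{-1}\sqrt{2\log(d)/n}$, which tends to zero. Draw $J$ uniformly from $\{1,\dots,d\}$. Given $J$, draw independent labels with means $\theta\phi_J(i)$. Then $\mathbf EL_m(\phi_J)=\gamma(1-\theta)$.

Let $\omega$ be the posterior law of $J$ given the training data. At a test node $i$, any prediction has conditional expected loss at least $\gamma(1-\theta|\sum_l\omega_l\phi_l(i)|)$. By the Cauchy–Schwarz inequality and orthogonality,
$$\frac1{m-n}\sum_{i\notin Z}\Big|\sum_l\omega_l\phi_l(i)\Big|\le\sqrt{\frac m{m-n}}\,\|\omega\|\le\sqrt{2\max_l\omega_l}.$$

Put $\Lambda_l=\prod_{i\in Z}(1+\theta\phi_l(i)Y_i)$, and let $\mathbf E_0$ refer to independent uniform labels. Taylor's formula gives
$$\mathbf E_0\Lambda_l^q=\left[\frac{(1+\theta)^q+(1-\theta)^q}2\right]^n\le\exp\frac{nq(q-1)\theta^2}{2(1-\theta)}.$$
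Consequently,
$$\mathbf E\max_l\omega_l=\frac1d\,\mathbf E_0\max_l\Lambda_l\le\frac1d\big(d\,\mathbf E_0\Lambda_1^q\big)^{1/q}\le d^{-\frac{q-1}q\left(1-\frac1{q(1-\theta)}\right)}\to0.$$
The expected excess is at least $(1-o(1))\gamma\theta$. Now let $q$ decrease to one. ■

For this class $w(F)\le\sqrt{2m\log d}$, so (4) is asymptotically within the factor $\sqrt{\pi/2}$ of the best possible bound.

The example also shows what spectral design cannot achieve. In the basis $v_l=\phi_l/\sqrt m$, the oracle kernel has complexity term $\gamma\sqrt{2/n}$ for each $\phi_l$. No learner can match the oracle bound within a constant factor, and the weights $\sqrt{\log(l+1)}$ in Theorem 5.2 cannot be replaced by weights of smaller order. Taking $Q=d$ orderings, each starting with a different $v_l$, shows that the factor $\sqrt{\log Q}$ in (7) is necessary as well.

## VII. Conclusion

The trace in the bound of Johnson and Zhang is a special case of a Gaussian average that controls transductive learning with any regularizer. This allows the kernel in the bound to depend on the labels. Choosing among all decreasing spectra adds only a term of order $n^{-1/2}$. Choosing among all spectra costs a factor of order $\sqrt{\log(l+1)}$ on the $l$-th coefficient, and this cost cannot be avoided.

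Our bounds concern expected error under Lipschitz losses. We have given a polynomial-time learner for decreasing spectra on one graph. Whether Theorem 4.1 can be attained efficiently for every tractable convex regularizer remains open.

## Appendix

We prove Lemma 4.1 by studying the Gaussian distribution function $V(h)=P(X_a\le h_a\text{ for all }a)$. Lemma A.1 is a Gaussian analogue of the Hodge–Riemann relations in degrees one and two. Its proof, by induction over facets and deformation, is modeled on the arguments for polytopes in [12], [17].

Let $U$ be a smooth positive function on $R^N$. Put $\ell=\log U$ and $A=\nabla^2\ell$, and denote partial derivatives of $\ell$ by subscripts. When $A$ is invertible, define for each symmetric matrix $T$
$$r_c=\sum_{a,b}T_{ab}\ell_{abc},\qquad D(T)=\sum_{a,b,c,d}T_{ab}T_{cd}\ell_{abcd}+2\operatorname{tr}(TATA)-r^TA^{-1}r.$$
Call $U$ *regular* if, at every point, $A$ is negative definite and $D(T)>0$ for all $T\ne0$. Regularity is preserved by invertible linear changes of variables.

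We need a second description of these quantities. Let $\mathcal P_j$ be the polynomials in $\xi\in R^N$ of degree at most $j$, and let
$$B_h(p,q)=p(\partial)q(\partial)U(h).$$
Suppose $B_h$ is nondegenerate on $\mathcal P_{j-1}$. For each homogeneous $s$ of degree $j$, there is then a unique $q_s\in s+\mathcal P_{j-1}$ that is $B_h$-orthogonal to $\mathcal P_{j-1}$. We claim that
$$B_h(q_s,q_s)=\begin{cases}U(h)\,v^TAv,&s=v^T\xi,\\ U(h)\,D(T),&s=\xi^TT\xi.\end{cases}\tag{9}$$

Multiplying $U$ by the exponential of an affine function only rescales $B_h$ and translates $\xi$. So we may assume $U(h)=1$ and $\nabla\ell(h)=0$. The derivatives of $U$ at $h$ of orders two, three and four are then
$$A_{ab},\qquad\ell_{abc},\qquad\ell_{abcd}+A_{ab}A_{cd}+A_{ac}A_{bd}+A_{ad}A_{bc}.$$
On $\mathcal P_1$ the form has matrix $\operatorname{diag}(1,A)$. This proves the first case, and shows that $B_h$ is nondegenerate on $\mathcal P_1$ when $A$ is invertible. In the second case,
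$$q_s=\xi^TT\xi-r^TA^{-1}\xi-\operatorname{tr}(TA),$$
and expanding $B_h(q_s,q_s)=B_h(s,q_s)$ gives $D(T)$.

**Lemma A.1:** If $\Sigma$ is positive definite, then $V$ is regular.

*Proof:* We use induction on $N$, the case $N=0$ being empty.

*Step 1: each $\partial_aV$ is regular.* Conditioning on $X_a$ shows that, after a linear change of variables, $\partial_aV$ is a positive multiple of $e^{-z^2/2}V'(y)$. Here $V'$ is a nondegenerate Gaussian distribution function in dimension $N-1$. The Hessian of the logarithm is $\operatorname{diag}(A',-1)$. If $T$ has blocks $T'$, $\tau$ and $T_{zz}$, then
$$D(T)=D'(T')-4\tau^TA'\tau+2T_{zz}^2.$$
Regularity follows from the induction hypothesis.

*Step 2: the conditions hold far out in one direction.* Let $\eta$ minimize $x^T\Sigma^{-1}x$ over probability vectors. By first-order optimality, every coordinate of $\Sigma^{-1}\eta$ is at least $\eta^T\Sigma^{-1}\eta>0$. Fix $h$ and put $h_t=h+t\eta$. We have
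$$V(h)=\text{const}\cdot e^{-h^T\Sigma^{-1}h/2}\int_{x\ge0}e^{x^T\Sigma^{-1}h-x^T\Sigma^{-1}x/2}\,dx.$$
The derivatives of the logarithm of the integral are the cumulants of $\Sigma^{-1}x$ under the density proportional to the integrand. At $h_t$, substitute $x=x'/|t|$. Dominated convergence shows that these cumulants tend to zero as $t\to-\infty$. Hence
$$A\to-\Sigma^{-1},\qquad D(T)\to2\operatorname{tr}(T\Sigma^{-1}T\Sigma^{-1}).$$
The forms $-A$ and $D$ are therefore positive definite for all sufficiently negative $t$.

*Step 3: positivity cannot be lost as $t$ increases.* We treat $j=1$ first and then $j=2$, so that $B_{h_t}$ is nondegenerate on $\mathcal P_{j-1}$ for every $t$. Suppose that the quadratic form $s\mapsto(-1)^jB_{h_t}(q_s,q_s)$ first fails to be positive definite at $t_0$. There it is positive semi-definite, with some $s\ne0$ in its kernel. Let $q_t$ be the polynomial $q_s$ at $h_t$. Then $q=q_{t_0}$ is $B_{h_{t_0}}$-orthogonal to all of $\mathcal P_j$.

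For $p\in\mathcal P_{j-1}$, it follows that
$$p(\partial)q(\partial)\partial_aV(h_{t_0})=B_{h_{t_0}}(\xi_ap,q)=0.$$
Thus $q$ is also the polynomial $q_s$ for the function $\partial_aV$. By Step 1 and (9), $(-1)^jq(\partial)^2\partial_aV(h_{t_0})>0$ for every $a$.

Let $\varphi(t)=(-1)^jB_{h_t}(q_t,q_t)$. The derivative of $q_t$ lies in $\mathcal P_{j-1}$ and is orthogonal to $q_t$. Therefore
$$\varphi'(t_0)=(-1)^j\sum_a\eta_a\,q(\partial)^2\partial_aV(h_{t_0})>0.$$
This contradicts $\varphi(t_0)=0$ and $\varphi(t)>0$ for $t<t_0$. So positivity holds for all $t$, in particular at $t=0$. ■

**Lemma A.2:** For every vector $y$ with positive entries, $G_y(\Sigma)=\sup_h[\log V(h)-y^Th]$ is convex on the positive definite matrices.

*Proof:* Let $\Phi$ be the standard normal distribution function. The bound $\log V(h)\le N^{-1}\sum_a\log\Phi(h_a/\sqrt{\Sigma_{aa}})$ shows that the objective tends to $-\infty$ as $\|h\|\to\infty$. By Lemma A.1 it has a unique maximizer, determined by $\nabla\ell=y$, where $\ell=\log V$. By the implicit function theorem, the maximizer depends smoothly on $\Sigma$.

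Along $\Sigma+tT$, the heat equation $\partial_tV=\frac12\operatorname{tr}(T\nabla^2V)$ gives
$$\partial_t\ell=\tfrac12\big[\operatorname{tr}(TA)+\nabla\ell^TT\nabla\ell\big].$$
Thus $dG_y/dt=\frac12[\operatorname{tr}(TA)+y^TTy]$, evaluated at the maximizer $h(t)$. Differentiating $\nabla\ell=y$ gives $h'=-\frac12A^{-1}r-Ty$. Consequently,
$$\frac d{dt}\operatorname{tr}(TA)=r^Th'+\frac12\sum_{a,b,c,d}T_{ab}T_{cd}\ell_{abcd}+r^TTy+\operatorname{tr}(TATA)=\frac12D(T).$$
Hence $d^2G_y/dt^2=D(T)/4\ge0$. ■

*Proof of Lemma 4.1:* Coordinates with $\omega_a=0$ can be removed by letting $u_a\to\infty$. Also $W(\omega,\Sigma+\delta I)\to W(\omega,\Sigma)$ as $\delta\downarrow0$, since the added noise changes the expected maximum by $O(\sqrt\delta)$ uniformly in $u$. We may therefore assume that $\omega$ has positive entries and $\Sigma$ is positive definite.

Let $\kappa=\sqrt{2/\pi}$ and $M_u=\max_a(X_a-u_a)$. The matrix $\delta^2\Sigma+\mathbf 1\mathbf 1^T$ is the covariance of $\delta X+\zeta\mathbf 1$, where $\zeta$ is an independent standard normal variable. Substituting $h=\delta u$, we get
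$$H_\delta(\Sigma):=\log2+G_{\kappa\omega}(\delta^2\Sigma+\mathbf 1\mathbf 1^T)=\sup_u\big[\log\mathbf E\,2\Phi(-\delta M_u)-\delta\kappa\,\omega^Tu\big].$$
By Lemma A.2, $H_\delta$ is convex.

Log-concavity of $\Phi$ gives $2\Phi(x)\le e^{\kappa x}$. Gaussian concentration gives $\log\mathbf Ee^{t(M_u-\mathbf EM_u)}\le t^2\max_a\Sigma_{aa}/2$ for all real $t$. Hence
$$H_\delta(\Sigma)\le-\delta\kappa W(\omega,\Sigma)+\delta^2\kappa^2\max_a\Sigma_{aa}/2.$$
Conversely, for each fixed $u$, the expression in the supremum equals $-\delta\kappa(\mathbf EM_u+\omega^Tu)+o(\delta)$. Therefore $-H_\delta(\Sigma)/(\delta\kappa)\to W(\omega,\Sigma)$ as $\delta\downarrow0$. A pointwise limit of concave functions is concave. ■
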